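# Age of Information in Long Multi-hop Networks with Preemptive Priorities: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information (AoI) in a line of $N$ nodes with Poisson sources, unlimited buffers and preemptive priorities at every node. For arbitrary stationary links that are independent of the sources and have finite mean backlog, we obtain an exact sample-path formula for the AoI of every class.

For independent exponential links of comparable rates, and loads away from zero and capacity, the AoI of a lower-priority class with update rate $\lambda$ has standard deviation of order $1/\lambda+\min\{N^{2/3},\sqrt{N/\lambda}\}$. Its mean is within $O(N^{1/3})$ of a closed form. For identical rates we also find its limit law in the $N^{2/3}$ regime.

The exponents are not special to exponential service. For i.i.d. nondegenerate links with a light lower tail, three of the bounds hold on average over a suitable interval of loads: the variance lower bound, the upper bound conditional on the links, and the $N^{1/3}$ bound on the gap between mean age and mean peak age.

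## I. Introduction

The *Age of Information* (AoI) [2] is the time since the freshest update held by a monitor was generated. The *Peak AoI* (PAoI) is its value just before a delivery. In satellite and sensor networks, updates cross many relays and compete with more urgent traffic at each of them. A designer needs to know how large the age of each class is, how predictable it is, and how often to send updates.

Vikhrova et al. [1] studied a two-hop system in which relayed packets have non-preemptive priority at the second node. They observed numerically that the mean PAoI is close to the mean AoI and that an optimal update rate exists. They named more hops and more priority levels as further directions. Once priority acts at every node, a packet can be overtaken repeatedly, and its delays at successive nodes cannot be analysed separately.

We treat any number of hops and classes, with Poisson sources and priority applied at every transmission opportunity. Unlike the discipline in [1], this one is preemptive. For a class of rate $\lambda$ below the top priority, the relevant scale turns out to be
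$$\theta=\frac1\lambda+\min\Big\{N^{2/3},\sqrt{N/\lambda}\Big\}.\tag{1}$$

- For arbitrary stationary links with finite mean backlog, Theorem 1 represents the AoI exactly. Theorem 2 bounds its spread and its distance from the PAoI, using only the mean backlog of the network *without* priorities.
- For i.i.d. links satisfying two mild conditions, Theorem 3 gives three bounds on average over a suitable interval of loads. The variance is at least of order $\theta^2$. The standard deviation given the links is $O(\theta)$. The mean AoI and mean PAoI differ by $O(N^{1/3})$.
- For independent exponential links of comparable rates and loads away from zero and capacity, Theorem 4 removes both the averaging and the conditioning, and gives the optimal update rate. Theorem 5 gives the limit law for identical links in the $N^{2/3}$ regime.

In the exponential case, a lower class sending at its optimal rate, which is of order $N^{-1/2}$, has age fluctuations of order $N^{2/3}$. The top class sending at the same rate has fluctuations $O(N^{1/2})$.

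Section II reviews earlier work and Section III defines the model. Section IV treats general links, Section V treats long networks, and Section VI concludes.

## II. Related works

Priorities at a single queue are analysed in [3], [4] and, with time-varying parameters, in [5]. Exact multi-hop results are known for bufferless exponential servers, which discard packets [6], [7]. The authors of [8] bound the mean AoI in buffered lines with cross traffic. Min-plus tail bounds, including bounds for priority schedulers, are given in [9]. These works do not determine how the age fluctuations of a priority class grow with the number of hops.

A single low-priority packet among exponential servers is a *second-class particle* of a zero-range process. Its fluctuation exponent $2/3$ is proved in [10], following [11], [12]. For the exclusion process, the limit law is obtained in [13], and Gaussian fluctuations at a shock in [14]. These proofs use explicit product-form equilibria. Theorems 1–3 need no such equilibrium, and our results concern the age of a whole flow, uniformly in its rate.

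We borrow several ideas. The comparison of nearby loads and the variance–covariance calculation come from [11], [12]. The relation between the location of a maximum and the derivative of its mean is in [16], and the cube-root mechanism goes back to the statistical literature; see [15]. We also use the distributional form of Little's law [17]. Our main step combines this law with the Poincaré inequality for Poisson processes, which removes the need for product form.

## III. System model

Packets cross nodes $1,\dots,N$, which have unlimited buffers, and then reach the monitor. Node $j$ has a point process $S_j$ of *transmission opportunities*, possibly with multiple points. The family $S=(S_1,\dots,S_N)$ is jointly stationary and independent of the sources. The links may be correlated in time and with each other.

At each opportunity, a node forwards the oldest packet of the highest class that it holds. Simultaneous opportunities are used in the order of the nodes. Poisson $S_j$ give exponential servers with preemptive-resume priority. Slotted links with retransmissions or fading are also covered.

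The classes arrive at node 1 as independent Poisson processes. We tag one class, of rate $\lambda>0$. Let $a$ be the total rate of the classes above it, and put $b=a+\lambda$. Lower classes do not affect it.

For independent exponential links, the higher classes may also enter upstream of the tagged class, as in [1]. By Burke's theorem [20] they reach its entry node as a Poisson flow. We then call that node 1.

Let $\ell(x)$ be the mean number of packets in the network when it carries a single Poisson flow of rate $x$. We assume that $\ell(x)<\infty$ for $x<\mu$, and that $b<\mu$. The stationary regime is obtained by starting empty in the remote past.

**Table I. Notation**

| Symbol | Definition |
|---|---|
| $\Delta$ | AoI of the tagged class at time 0 |
| $T$ | System delay of a typical tagged packet |
| $\Gamma=1/\lambda+\mathbb ET-\mathbb E\Delta$ | Mean PAoI minus mean AoI |
| $\sigma=\sqrt{\operatorname{Var}(\Delta\mid S)}$ | Spread of the AoI given the links |
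| $\delta_t$ | A single point at $t$ |
| $c,C$ | Positive constants, which may change between lines |

We measure time backwards, so a point at $u>0$ is a packet generated at time $-u$. For a flow $X$, write $X(u)$ for its number of points in $(0,u]$. Let $G$ be the right-continuous version of the nondecreasing function
$$u\mapsto\min_{-u=s_0\le s_1\le\dots\le s_N=0}\ \sum_{j=1}^N S_j(s_{j-1},s_j].$$
The cumulative outputs of the nodes satisfy $D_j(t)=\inf_{s\le t}\{D_{j-1}(s)+S_j(s,t]\}$ [19]. Iterating shows that the backlog produced by $X$ at time 0 is
$$Q[X]=\max_{u\ge0}\,\{X(u)-G(u)\}.$$
Let $Z[X]$ be the supremum of the maximizers. When $X-G\to-\infty$, the following hold.

- **P1.** $Q[X+\delta_t]-Q[X]=\mathbf 1\{Z[X]>t\}$, because $X-G$ is integer-valued and right-continuous.
- **P2.** Adding points cannot decrease $Z$, because it adds a nondecreasing function.
- **P3.** If $X$ and $X'$ have the same points in $(0,y]$ and $Z[X],Z[X']\le y$, then $Z[X]=Z[X']$. The same holds if they have the same points in $(y,\infty)$ and $Z[X],Z[X']>y$. In each case the two functions differ by a constant on the relevant set.
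- **P4.** $Z[X]$ is a jump point of $G$. Almost surely, no point of a source is a jump point of $G$.

We couple all loads. Take a unit-rate Poisson process on $(0,\infty)\times(0,\mu)$, and let $X_x$ consist of the first coordinates of the points whose second coordinate, or mark, is at most $x$. Put
$$Q_x=Q[X_x],\qquad Z_x=Z[X_x],\qquad \ell_S(x)=\mathbb E[Q_x\mid S].$$
For $x<x'<\mu$ we have $X_x-G\le Q_{x'}-(X_{x'}-X_x)\to-\infty$, so P1–P4 apply. The higher-priority flow is $A=X_a$ and the tagged flow is $B=X_b-X_a$.

We use two standard facts about a Poisson process $X$ of intensity $\nu$ [18, Chs. 4 and 18]. The *Mecke formula* states that, for $f\ge0$,
$$\mathbb E\sum_{t\in X}f(t,X)=\int\mathbb Ef(t,X+\delta_t)\,\nu(dt).$$
Write $\nabla_tF=F(X+\delta_t)-F(X)$. For square-integrable $F$ and $\nu(I)<\infty$, the Mecke formula gives
$$\operatorname{Cov}(F,X(I))=\int_I\mathbb E\nabla_tF\,\nu(dt).\tag{2}$$
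The *Poincaré inequality* states that $\operatorname{Var}F\le\int\mathbb E(\nabla_tF)^2\nu(dt)$ for integrable $F$.

Add the points with marks in $(p,q]$ in increasing order of mark. Only the finitely many in $(0,Z_q]$ matter. By P1 and the Mecke formula,
$$\ell_S(q)-\ell_S(p)=\int_p^q\mathbb E[Z_x\mid S]\,dx.$$
The integrand is nondecreasing. It is continuous because $Z_x$ is almost surely constant near any given $x$. Hence $\ell_S$ and $\ell$ are convex, and
$$\ell_S'(x)=\mathbb E[Z_x\mid S],\qquad \ell'(x)=\mathbb EZ_x.\tag{3}$$

## IV. Analysis

### A. Exact representation of the age

Let $B_t$ be the restriction of $B$ to $(t,\infty)$. A tagged packet at $t$ yields exactly to the packets of $A+B_t$. It is therefore still in the network if and only if $Q[A+B_t+\delta_t]>Q[A+B_t]$. By P1, this means $Z[A+B_t]>t$.

The function $t\mapsto Z[A+B_t]$ is nonincreasing, right-continuous and constant between points of $B$. Its values lie in $[Z_a,Z_b]$. Define
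$$V=\min\{t: Z[A+B_t]\le t\}.$$
Then $Z_a\le V\le Z_b$, and the undelivered tagged packets are exactly those in $(0,V)$. The event $\{V>t\}$ depends on $B$ only through $B_t$.

Let $Z_a+\mathcal E$ be the first point of $B$ after $Z_a$. Then $\mathcal E$ is exponential with rate $\lambda$ and independent of $(A,S)$. The AoI is the first point of $B$ in $[V,\infty)$, and there are two cases.

- **C1:** $V$ is a point of $B$. Then $\Delta=V$, and $V>Z_a$ by P4.
- **C2:** $V$ is not a point of $B$. Then $Z[A+B_t]$ is constant near $t=V$, so $Z[A+B_V]=V$. Property P3 with $y=V$ gives $Z_a=V$. Hence $\Delta=V+\mathcal E$.

The number of undelivered tagged packets is $L=Q_b-Q_a$. Two tagged packets are both undelivered exactly when the older one is. The Mecke formula for $B$ therefore gives the first two moments in the distributional Little law:
$$\mathbb E[L\mid A,S]=\lambda\,\mathbb E[V\mid A,S],\qquad \mathbb E[L(L-1)\mid A,S]=\lambda^2\,\mathbb E[V^2\mid A,S].\tag{4}$$

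A typical tagged packet sees the other packets as an unchanged Poisson process. By stationarity, $\mathbb P(T>t)=\mathbb P(V>t)$. Finally, on $\{V\le t\}$ we have $\Delta>t$ exactly when $B$ has no point in $(Z_a,t]$. These observations prove the following result.

**Theorem 1.** *In the model of Section III, with $0\le a<b<\mu$, the delay $T$ has the law of $V$, and almost surely*
$$\Delta=V+\mathcal E\,\mathbf 1\{V=Z_a\}.\tag{5}$$
*Moreover,*
$$\mathbb P(\Delta>t)=\mathbb P(V>t)+\mathbb E\big[e^{-\lambda(t-Z_a)};V\le t\big],$$
$$\mathbb E\Delta=\frac{1+\ell(b)-\ell(a)}{\lambda}-\Gamma,\qquad \Gamma=\mathbb E[\mathcal E;V>Z_a].\tag{6}$$

As a check, take one exponential server and $a=0$. Given $\mathcal E=y$ and $k$ opportunities in $(Z_0,Z_0+y)$, case C1 has probability $(\lambda/\mu)^k$. Thus $\Gamma=\int_0^\infty\lambda ye^{-\mu y}dy=\lambda/\mu^2$, and (6) is the M/M/1 formula of [2].

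### B. Fluctuations and the gap to the peak age

Fix $0<\varepsilon<a$ with $b+\varepsilon<\mu$, and define
$$\kappa=\frac{\ell'(b)-\ell'(a)}{\lambda},\qquad w=\ell'(b+\varepsilon)-\ell'(a-\varepsilon)+\frac b{\varepsilon^2}.\tag{7}$$
Define $\kappa_S$ and $w_S$ in the same way from $\ell_S$. Then $\mathbb E\kappa_S=\kappa$, $\mathbb Ew_S=w$ and $aw_S\ge1$. Put $z=\ell_S'(a)$ and $\bar A(u)=A(u)-au$, and write $\bar A(I)=A(I)-a|I|$.

In steps a)–d), **all probabilities, moments and norms are conditional on $S$**, and all constants are absolute.

*a) Upper bound on the variance.* By P1, adding a point at $t$ to $A$ changes $L$ by $\mathbf 1\{Z_a\le t<Z_b\}$. Adding it to $B$ changes $L$ by $\mathbf 1\{t<Z_b\}$. The Poincaré inequality gives
$$\operatorname{Var}L\le a\,\mathbb E(Z_b-Z_a)+\lambda\,\mathbb EZ_b.$$
By (4), $\operatorname{Var}L=\lambda^2\operatorname{Var}V+\lambda\mathbb EV$. Subtracting $\lambda\mathbb EV$ and using $V\ge Z_a$, we obtain
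$$\operatorname{Var}V\le\frac{b\,\mathbb E(Z_b-Z_a)}{\lambda^2}=\frac{b\kappa_S}{\lambda}.\tag{8}$$

*b) Localization.* Let $V_{p,q}$ be the variable $V$ built from the loads $p<q$ in place of $a<b$. Put $V_-=V_{a-\varepsilon,a}$ and $V_+=V_{b,b+\varepsilon}$. Then
$$V_-\le Z_a\le V\le Z_b\le V_+.\tag{9}$$
By (3), the numbers $\mathbb EV_-$, $z$ and $\mathbb EV_+$ lie in an interval of length $m=\ell_S'(b+\varepsilon)-\ell_S'(a-\varepsilon)$. Applying (8) to $V_\pm$ gives
$$\mathbb E(V_\pm-z)^2\le m^2+2bm/\varepsilon^2\le w_S^2.$$
Hence $U=\max\{|Z_a-z|,|V-z|,|Z_b-z|\}$ satisfies
$$\mathbb EU^2\le2w_S^2,\qquad \mathbb P(U\ge2^{k-1}w_S)\le8\cdot4^{-k}.\tag{10}$$

*c) Lower bound on the variance.* For a bounded interval $I$, equations (4) and (2) give
$$\lambda\operatorname{Cov}(V,A(I))=\operatorname{Cov}(L,A(I))=a\int_I\mathbb P(Z_a\le t<Z_b)\,dt.$$
Over any partition of $(0,\infty)$ into bounded intervals, the covariances $\operatorname{Cov}(V,A(I))$ therefore sum to $a\kappa_S$. We use the interval $(z-w_S,z+w_S]$, of level $0$, and the two intervals
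$$(z-2^kw_S,\ z-2^{k-1}w_S],\qquad (z+2^{k-1}w_S,\ z+2^kw_S]$$
of each level $k\ge1$. All are intersected with $(0,\infty)$.

Let $I$ have level $k$. Resample $A$ independently on $I$, and denote the new variables by primes.

Suppose that $I$ is a left interval and that $Z_a,Z_a'>z-2^{k-1}w_S$. By P2 and P3, $Z[A+B_t]=Z[A'+B_t]$ for every $t$, so $V=V'$. The same conclusion holds for a right interval when $Z_b,Z_b'\le z+2^{k-1}w_S$. By (10),
$$\mathbb P(V\ne V')\le16\cdot4^{-k},$$
and this is trivial for $k=0$.

The sixth central moment of a Poisson variable of mean $r$ is $r+25r^2+15r^3$. Since $aw_S\ge1$, it follows that $\|\bar A(I)\|_6\le C\sqrt{2^kaw_S}$. As $V'$ is independent of $A(I)$, Hölder's inequality yields
$$\begin{aligned}\operatorname{Cov}(V,A(I))&=\mathbb E[(V-V')\bar A(I)]\\&\le\|V-V'\|_2\,\|\bar A(I)\|_6\,\mathbb P(V\ne V')^{1/3}\\&\le C\,2^{-k/6}\sqrt{aw_S\operatorname{Var}V}.\end{aligned}$$
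Summing over the partition gives
$$\kappa_S\le C\sqrt{w_S\operatorname{Var}V/a}.\tag{11}$$

*d) The gap.* Let $\Gamma_S=\mathbb E[\mathcal E;V>Z_a]$, and consider the event
$$\Pi_t=\{Z[A+B_t]\le t<Z[A+B_t+\delta_t]\}.$$
By the definition of $V$ and P4, a point $t\in B$ equals $V$ exactly when $\Pi_t$ occurs. Case C1 and the Mecke formula for $B$ give
$$\Gamma_S=\lambda\int_0^\infty\mathbb E[\min\{\mathcal E,t-Z_a\};\Pi_t]\,dt\le\int_0^\infty\mathbb P(\Pi_t)\,dt.$$
The inequality holds because, given $A$ and $B_t$, the minimum is a truncated exponential variable of mean at most $1/\lambda$.

The Mecke formula for $A$ evaluates the last integral:
$$\mathbb EA(V-)=a\int_0^\infty\mathbb P(Z[A+B_t+\delta_t]>t)\,dt=a\,\mathbb EV+a\int_0^\infty\mathbb P(\Pi_t)\,dt.$$
Since $\mathbb E\bar A(z)=0$, we get $a\Gamma_S\le\mathbb E|\bar A(V-)-\bar A(z)|$.

Let $R_k$ be the supremum of $|\bar A(u)-\bar A(z)|$ over $u\ge0$ with $|u-z|\le2^kw_S$. Doob's inequality gives $\|R_k\|_2^2\le8a2^kw_S$. We split according to the size of $|V-z|$ and use (10):
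$$a\Gamma_S\le\|R_0\|_2+\sum_{k\ge1}\|R_k\|_2\,\mathbb P(U\ge2^{k-1}w_S)^{1/2}\le C\sqrt{aw_S}.\tag{12}$$

We now remove the conditioning.

**Theorem 2.** *In the model of Section III, let $0<\varepsilon<a$ and $b+\varepsilon<\mu$. With $\kappa,w$ as in (7), and absolute constants $c,C$,*
$$\mathbb E\sigma\le\frac{\sqrt2}\lambda+\min\Big\{\sqrt2\,w,\sqrt{b\kappa/\lambda}\Big\},\tag{13}$$
$$\operatorname{Var}\Delta\ge\mathbb E\sigma^2\ge c\Big(\frac1{\lambda^2}+\frac{a\kappa^2}{w}\Big),\tag{14}$$
$$0\le\Gamma\le\min\Big\{\frac1\lambda,\ C\sqrt{w/a}\Big\}.\tag{15}$$

*Proof.* By (5), $\sigma$ and $\sqrt{\operatorname{Var}(V\mid S)}$ differ by at most $\|\mathcal E\|_2=\sqrt2/\lambda$. Thus (13) follows from (8), (10) and Jensen's inequality.

Since $\Delta$ is a point of $B$, its density given $S$ is at most $\lambda$. Hence $\sigma^2\ge1/(12\lambda^2)$, and so $\sqrt{\operatorname{Var}(V\mid S)}\le6\sigma$. Averaging (11) with the Cauchy–Schwarz inequality gives (14).

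Finally, (15) follows from (6), (12) and Jensen's inequality. ∎

## V. Selected results for long networks

The exponents can be read off from (7). If $\ell''$ has order $N$, then $w$ has order $(\lambda+\varepsilon)N+\varepsilon^{-2}$. Choosing $\varepsilon$ of order $N^{-1/3}$ makes this $\lambda N+N^{2/3}$.

### A. General independent links

Let the $S_j$ be independent copies of a fixed stationary process of finite rate $\mu$. We use two conditions.

- **H1.** For each $x<\mu$ there are $\beta>0$ and $K\ge1$ such that $\mathbb Ee^{-\beta S_1(0,u]}\le Ke^{-\beta xu}$ for all $u\ge0$.
- **H2.** The function $d(u)=\frac12\mathbb E|S_1(0,u]-S_2(0,u]|$ is unbounded.

Both hold for slotted links with uniform random phases and i.i.d. slot capacities of finite positive variance. They also hold for Poisson opportunities modulated by a finite irreducible Markov chain.

*a) The backlog is at most linear in $N$.* Fix $x<x'<\mu$. By Jensen's inequality, H1 for $x'$ remains valid when $\beta$ is decreased. Choose $\beta$ so small that $\beta x'>x(e^\beta-1)$.

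For a choice of $s_0,\dots,s_N$ in the definition of $G$, put $n_j=\lfloor-s_j\rfloor$ and $k_j=n_{j-1}-n_j$. The corresponding candidate for $Q_x$ is at most
$$X_x(n_0+1)-\sum_jS_j(-n_{j-1},-n_j-1],$$
where the $j$th interval is empty if $k_j\le1$. By independence,
$$\mathbb Ee^{\beta Q_x}\le\sum_{k_1,\dots,k_N\ge0}e^{x(e^\beta-1)(1+\sum_j k_j)}\prod_jKe^{-\beta x'(k_j-1)}\le C^N.$$
Thus $\ell(x)\le C(x)N$ for every $x<\mu$. By convexity, also
$$\ell'(x)\le C(x)N.\tag{16}$$

*b) The backlog is not linear in the load.* Let $n=\lfloor N/2\rfloor$, and cut $(-nu,0]$ into $n$ consecutive intervals of length $u$. Assign the $i$th interval to whichever of nodes $2i-1$ and $2i$ has fewer opportunities in it. This gives $\mathbb EG(nu)\le n(\mu u-d(u))$. Therefore
$$\mu\,\ell'(x)\ge\ell(x)\ge n\big(d(u)-(\mu-x)u\big).$$
By H2,
$$\inf_{N\ge2}\ell'(x)/N\to\infty\quad\text{as }x\uparrow\mu.\tag{17}$$

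**Theorem 3.** *Let the links be i.i.d. and satisfy H1. Fix $0<x_0<x_1<\mu$. For all $N\ge2$ and $0<\lambda\le(\mu-x_1)/2$, with $\theta$ as in (1),*
$$\int_{x_0}^{x_1}\mathbb E\sigma\,da\le C\theta.$$
*Also,*
$$\int_{x_0}^{x_1}\sup_{0<\lambda<\mu-a}\Gamma\,da\le CN^{1/3}.$$
*If H2 holds as well, and $x_1$ is close enough to $\mu$ (depending only on $x_0$ and the link law), then for the same range of $N$ and $\lambda$,*
$$\int_{x_0}^{x_1}\operatorname{Var}\Delta\,da\ge\int_{x_0}^{x_1}\mathbb E\sigma^2\,da\ge c\,\theta^2.$$
*The constants do not depend on $N$ or $\lambda$.*

*Proof.* Take $\varepsilon=\frac14\min\{x_0,\mu-x_1\}N^{-1/3}$. Since $\ell'$ is nonnegative and nondecreasing, (16) gives
$$\int_{x_0}^{x_1}w\,da\le(\lambda+2\varepsilon)\,\ell'(x_1+\lambda+\varepsilon)+\frac{C}{\varepsilon^2}\le C(\lambda N+N^{2/3})$$
and
$$\ell'(x_1)-\ell'\Big(\frac{x_0+\mu}2\Big)\le\int_{x_0}^{x_1}\kappa\,da\le\ell'(x_1+\lambda)\le CN.\tag{18}$$
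The first claim follows from (13). We use the first term of the minimum when $\lambda\le N^{-1/3}$, and the second term otherwise.

For the second claim, $\Gamma\le1/\varepsilon$ when $\lambda\ge\varepsilon$. When $\lambda<\varepsilon$, bound $w$ in (15) by its value at $\lambda=\varepsilon$, and integrate using the Cauchy–Schwarz inequality.

By (16) and (17), the left side of (18) is at least $cN$ once $x_1$ is close enough to $\mu$. Then
$$\int_{x_0}^{x_1}\frac{\kappa^2}w\,da\ge\frac{(\int\kappa\,da)^2}{\int w\,da}\ge\frac{cN^2}{\lambda N+N^{2/3}}\ge c\min\{N^{4/3},N/\lambda\}.$$
Inequality (14) gives the last claim. ∎

### B. Exponential links

Let the $S_j$ be independent Poisson processes of rates $\mu_j\le\mu^*$, with $\min_j\mu_j=\mu$. In the single-class network the queue lengths are independent geometric variables [20]. Hence
$$\ell(x)=\sum_j\frac x{\mu_j-x},\qquad \ell''(x)=\sum_j\frac{2\mu_j}{(\mu_j-x)^3},\qquad \operatorname{Var}Q_x=x\ell'(x).\tag{19}$$

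**Theorem 4.** *For these links, fix $\eta>0$ and let $a\ge\eta$ and $b\le\mu-\eta$. The following hold with constants depending only on $\eta,\mu,\mu^*$.*

*(i) The variance satisfies $c\,\theta^2\le\operatorname{Var}\Delta\le C\theta^2$.*

*(ii) The mean is*
$$\mathbb E\Delta=\frac1\lambda+\sum_{j=1}^N\frac{\mu_j}{(\mu_j-a)(\mu_j-b)}-\Gamma,\qquad0\le\Gamma\le\min\Big\{\frac1\lambda,\ CN^{1/3}\Big\}.$$
*The exponent is sharp: $\Gamma\ge cN^{1/3}$ when $\lambda=\eta N^{-1/3}/4$.*

*(iii) For fixed $a$, as $N\to\infty$,*
$$\inf_{0<\lambda<\mu-a}\mathbb E\Delta=\ell'(a)+\sqrt{2\ell''(a)}+O(N^{1/3}).$$
*The rate $\lambda=\sqrt{2/\ell''(a)}$ attains this value up to the stated error.*

*Proof.* Take $\varepsilon=\eta N^{-1/3}/4$. By (19), $cN\le\kappa\le CN$ and $w\le C(\lambda N+N^{2/3})$.

*(i)* The lower bound is (14). For the upper bound we must control the randomness of the links. Let $x\in[a-\varepsilon,b+\varepsilon]$ and $y=\ell_S'(x)$. By (2) and P1,
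$$\operatorname{Cov}(Q_x,X_x(y)\mid S)=x\,\mathbb E[\min\{Z_x,y\}\mid S].$$
Since $\mathbb E[Z_x\mid S]=y$, this gives
$$0\le\operatorname{Var}(Q_x-X_x(y)\mid S)=\operatorname{Var}(Q_x\mid S)-xy+x\,\mathbb E\big[|Z_x-y|\mid S\big].$$
Average over $S$, and use $\mathbb E[xy]=\operatorname{Var}Q_x$ from (19). We obtain
$$\operatorname{Var}\ell_S(x)\le x\,\mathbb E|Z_x-y|\le CN^{2/3},$$
where the last step is (10) for the loads $x$ and $x+\varepsilon$.

By (4), $\mathbb E[V_{p,q}\mid S]=(\ell_S(q)-\ell_S(p))/(q-p)$. For $p,q\in[a-\varepsilon,b+\varepsilon]$ with $q-p\ge\varepsilon$, inequality (8) now yields
$$\operatorname{Var}V_{p,q}\le\frac{CN}{q-p}+\frac{CN^{2/3}}{(q-p)^2}\le\frac{CN}{q-p}.\tag{20}$$
In particular, $\operatorname{Var}V_\pm\le CN^{4/3}$. The means of $V_\pm$ are within $C(\lambda N+N^{2/3})$ of $\ell'(a)$. By (9),
$$\|Y-\ell'(a)\|_2\le C(\lambda N+N^{2/3})\qquad\text{for }Y=Z_a,\ V,\ Z_b.\tag{21}$$
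Use (20) for $\lambda\ge\varepsilon$ and (21) for $\lambda<\varepsilon$. Together with (5), they prove (i).

*(ii)* The formula and the upper bound follow from (6), (15) and (19). For sharpness let $\lambda=\varepsilon$. Then
$$\mathbb E(V-Z_a)\ge\lambda\ell''(a)/2\ge cN^{2/3},$$
while $\|V-Z_a\|_2\le CN^{2/3}$ by (21). The Cauchy–Schwarz inequality gives $\mathbb P(V>Z_a)\ge c$. The density of $\mathcal E$ is at most $\lambda$, so $\mathbb E[\mathcal E;F]\ge\mathbb P(F)^2/(2\lambda)$ for every event $F$. Hence $\Gamma\ge c/\lambda$.

*(iii)* The bound $\Gamma\le CN^{1/3}$ holds for all $\lambda<\mu-a$, since $\Gamma\le1/\lambda$ covers $\lambda\ge\varepsilon$. As $\ell'''\ge0$,
$$\mathbb E\Delta+\Gamma\ge\frac1\lambda+\ell'(a)+\frac{\lambda\ell''(a)}2\ge\ell'(a)+\sqrt{2\ell''(a)}.$$
At $\lambda=\sqrt{2/\ell''(a)}$ the two ends differ by $O(\lambda^2N)=O(1)$. ∎

For the top class ($a=0$), the delay is a sum of $N$ independent exponential variables [20]. Then (5) gives $\operatorname{Var}\Delta=O(N+\lambda^{-2})$. The order $N^{4/3}$ is therefore caused by the higher-priority traffic.

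### C. Limit distribution

Let all $\mu_j=1$, fix $a\in(0,1)$, and set
$$u_0=\ell'(a)=\frac N{(1-a)^2},\qquad\tau=\frac{2a^{1/3}N^{2/3}}{(1-a)^2},\qquad\chi=\frac{a^{2/3}N^{1/3}}{1-a}.$$
Let $\mathcal A$ be the parabolic Airy$_2$ process, so that $\mathcal A(t)+t^2$ is stationary. Let $\mathcal B$ be an independent two-sided standard Brownian motion. Put
$$H=\mathcal A+\sqrt2\,\mathcal B,\qquad M(v)=\max_{t\in\mathbb R}\{H(t)+vt\}.$$
The maxima exist because $\mathcal A$ decays parabolically [22]. The maximizer of $H$ is almost surely unique [16, Theorem 2].

**Theorem 5.** *For independent unit-rate exponential links and fixed $a\in(0,1)$, let $N\to\infty$ with $\lambda\tau\to\infty$ and $\lambda\tau/\chi\to v\in[0,\infty)$. Then*
$$\frac{\Delta-u_0}{\tau}\ \Rightarrow\ \begin{cases}\operatorname{argmax}H,&v=0,\\[2pt] (M(v)-M(0))/v,&v>0.\end{cases}$$

*Proof.* Read backwards in time, $G$ counts the departures from $N$ exponential servers in series. The first server has an infinite backlog and the others start empty. The jump times of $G$ are thus jointly distributed as the last-passage times $\mathsf L(n,N)$, $n\ge1$, with i.i.d. unit exponential weights.

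Let $n_0=\lfloor a^2u_0\rfloor$. By [21, Corollary 1.4],
$$\frac a\chi\big(\mathsf L(n_0+\lfloor a\tau t\rfloor,N)-u_0-\tau t\big)\Rightarrow\mathcal A(t)$$
uniformly on compact sets. Since $\chi/\tau\to0$ and $\mathcal A$ is continuous, inversion gives
$$\big(n_0+a\tau t-G(u_0+\tau t)\big)/\chi\Rightarrow\mathcal A(t).$$
Because $a\tau=2\chi^2$, Donsker's theorem and independence yield
$$\frac{(A-G)(u_0+\tau t)-A(u_0)+n_0}{\chi}\Rightarrow H(t),\qquad\frac{B(u_0+\tau t)-B(u_0)}\chi\Rightarrow vt,\tag{22}$$
jointly and uniformly on compact sets. By (21), $(Z_a-u_0)/\tau$ and $(Z_b-u_0)/\tau$ are tight. The global maxima therefore converge, and so does the location $(Z_a-u_0)/\tau$.

If $v=0$, then $(Z_a-u_0)/\tau\Rightarrow\operatorname{argmax}H$. Also $\Delta\ge Z_a$ and $\mathbb E(\Delta-Z_a)\le1/\lambda+C\lambda N=o(\tau)$. This proves the first case.

If $v>0$, then $(L-B(u_0))/\chi\Rightarrow M(v)-M(0)$. We have $\Delta>u$ exactly when $B(u)\le L$. The second limit in (22) completes the proof. ∎

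The optimal rate of Theorem 4 falls in the case $v=0$. The density of this limit is identified in [23] with the stationary Kardar–Parisi–Zhang scaling function. For example, at $a=1/2$ the rate $(8N)^{-1/2}$ gives mean age $4N+\sqrt{32N}+O(N^{1/3})$, with fluctuation scale $\tau\approx6.35\,N^{2/3}$.

## VI. Conclusions

We have given an exact representation of the AoI in lines with Poisson sources and preemptive priorities, for any number of hops and classes. For classes below the top, the curvature of the single-class backlog controls both the spread of the age given the links and its distance from the peak age. This yields the exponents $2/3$ and $1/3$. They are sharp for exponential links, and the corresponding bounds hold on average over loads for general i.i.d. links under H1 and H2.

For non-exponential links, we have not proved the lower bound at each individual load, or an upper bound on the unconditional variance. Non-preemptive service at every node is also outside the present analysis.
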